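# Stateless Restart-Based Recovery: Scheduler Design and Utilization Bounds

Claude

*Autonomous unpublished manuscript*

**Abstract.** Restart-based recovery handles a software fault by rebooting the platform and re-executing the interrupted jobs before their deadlines. To identify those jobs, the architecture of Abdi, Mancuso, Tabish and Caccamo uses non-volatile memory and an external clock. We ask how much processor capacity is lost if no information at all survives the restart.

We consider implicit-deadline sporadic tasks on one preemptive processor, with externally signalled releases and harmless redundant executions. Let $U$ be the total utilization and $\alpha$ the largest task utilization, both measured against periods reduced by the restart time. We show that a stateless scheduler meets every deadline if $1-U\ge\kappa\alpha\log(2/\alpha)$, for an absolute constant $\kappa$, and restarts are at least $2T_{\max}/(1-U)$ apart, where $T_{\max}$ is the longest period. Under the same separation, spare capacity $6\alpha$ suffices for harmonic periods. Spare capacity $\alpha$ can be necessary even with unlimited memory. For deterministic stateless schedulers, the required separation is optimal up to a constant factor as $U\to1$.

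## I. Introduction

Many embedded platforms reboot quickly enough for a full restart to serve as a recovery action within a control period. Abdi et al. [1] build a fault-tolerant architecture on this ability. When a fault is detected, all software is reloaded from a read-only image and every unfinished critical job is run again. They call a task set *RBR-feasible* (feasible under restart-based recovery) if this can always be done in time.

One part of their system is not reset. Completion times are logged in non-volatile memory, and an external clock keeps absolute time, so that the rebooted system can tell which jobs it owes. This costs hardware and a transactional write per critical job. It also makes recovery depend on data written by the system that has just failed. It is therefore natural to ask what this information is worth.

A scheduler without it must run every task once after each reboot, since any task may have a job outstanding. It must also finish ordinary jobs early enough to leave room for that replay. Reserving half of each period for the replay works up to 50% utilization, the classical bound for this kind of recovery [2]. Since a whole round of work is duplicated, one might expect that nothing better is possible.

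Our key observation is that different tasks should split their periods differently. Take $n$ tasks with execution time 1 and period $n+1$, and an instantaneous reboot. After a reboot, replay them in the order $1,\dots,n$. In normal operation, give task $i$ the relative deadline $n+1-i$. A lost job of task $i$ has waited at most $n+1-i$ time units and is replayed within $i$ more, so it is on time. The utilization is $n/(n+1)$. For unrelated periods, choosing the splits becomes a discrepancy problem for arithmetic progressions.

In the model of Section III, we make the following contributions:

- We obtain the 50% bound with **no persistent state**, for restarts at least $T_{\max}$ apart (Theorem 1).
- For restarts at least $2T_{\max}/(1-U)$ apart, we obtain the stateless utilization bounds $1-k\alpha$ for $k$ distinct periods, $1-6\alpha$ for harmonic periods, and $1-O(\alpha\log(2/\alpha))$ for **arbitrary periods** (Theorems 3 and 4). No scheduler has a bound above $1-\alpha$ (Theorem 5).
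- We show that persistent state does matter for frequent restarts. If restarts can be $T_r\ge T_{\max}$ apart, deterministic stateless schedulers can need spare capacity $\Omega(T_{\max}/T_r)$ however small $\alpha$ is. On the same task sets, $2\alpha$ suffices with persistent state (Theorem 6).

## II. Background on EDF and Partial Coloring

We use two known results. A *request* has an execution time and a *window*, which runs from its submission to its deadline. The *demand* of an interval is the total execution time of the requests whose windows it contains.

**Fact 1** ([3], [4]). *If no interval has demand exceeding its length, then preemptive earliest-deadline-first scheduling (EDF) completes every request within its window.*

**Fact 2** (Lovett and Meka [5, Theorem 4 of the arXiv version]). *Let $z\in[-1,1]^M$. Let finitely many vectors $v_b\in\mathbb R^M$ and thresholds $\lambda_b\ge0$ satisfy $\sum_b e^{-\lambda_b^2/16}\le M/16$. Then some $z'\in[-1,1]^M$ has at least $M/2$ coordinates in $\{-1,1\}$ and satisfies $|\langle z'-z,v_b\rangle|\le\lambda_b\|v_b\|_2$ for all $b$.*

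In [5], these coordinates are within an arbitrarily small distance of $\pm1$. The form above follows by compactness. All logarithms are to base 2.

## III. System Model and Assumptions

### A. Sporadic Tasks

Independent tasks $\tau_1,\dots,\tau_n$, all of them critical, share one preemptive processor. Task $\tau_i$ has worst-case execution time $C_i>0$ and releases jobs at least $T_i$ apart.

An *execution* of $\tau_i$ is one complete run of its code, possibly with preemptions. A job released at $r$ is *served* if some execution of $\tau_i$ starts at or after $r$ and completes by $r+T_i$. An execution can thus serve at most one job.

A restart takes time $C_r<\min_iT_i$. We write
$$P_i=T_i-C_r,\qquad u_i=C_i/P_i,\qquad U=\sum_iu_i,\qquad \alpha=\max_iu_i .$$
For $C_r=0$ these are the ordinary periods and utilizations.

### B. Fault Model

- **A1.** A fault triggers a restart immediately. A restart at time $\rho$ destroys all partial executions and occupies $[\rho,\rho+C_r)$. Completed executions keep their effect.
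- **A2.** Restarts begin at least $T_r>C_r$ apart. Power-up counts as the first restart, and no job is released before it begins.
- **A3.** Releases are signalled from outside the processor, for example by sensor interrupts. Signals that arrive during a restart are lost, but their jobs must still be served.
- **A4.** A task can be executed at any time, and an execution that serves no job is harmless.

Assumption A4 is the sporadic counterpart of Assumption A7 in [1]. It describes a controller that reads the current sensor values and writes a command.

### C. Scheduler State

An *epoch* runs from the end of one restart to the beginning of the next. *Local time* is measured from the start of the epoch.

Schedulers are deterministic. They know the task parameters, $C_r$ and $T_r$, but not future releases or restarts.

**Definition.** A scheduler is *stateless* if its decisions depend only on the local time and on the events of the current epoch.

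Such a scheduler may use volatile memory, a timer that restarts from zero, and read-only tables.

### D. RBR-Feasibility

A task set is *RBR-feasible* if some scheduler serves every job under all permitted releases and restarts. It is *statelessly RBR-feasible* if a stateless scheduler does so.

## IV. Task Re-execution Without State

Our schedulers open each epoch with one *replay* of every task. If the replay of $\tau_i$ completes by local time $f_i$, an ordinary job can safely be allowed $P_i-f_i$ time units.

**Lemma 1.** *Let $0<f_i<P_i$ and $H\ge\max_if_i$. Suppose that, in an epoch that never ends, a stateless scheduler always*

1. *completes an execution of each $\tau_i$ by local time $f_i$, and*
2. *serves each job of $\tau_i$ released at local time $r$ with an execution that completes by $\max\{H,\ r+P_i-f_i\}$.*

*Then it serves every job whenever $T_r\ge C_r+H$.*

*Proof.* Every epoch lasts at least $H$, and until it ends it looks like an endless one. Consider a job of $\tau_i$, released at absolute time $r$, that is not served in the epoch of its release. Either it is released during a restart, or it is still unserved when the next restart begins. Let $\rho$ be the beginning of that restart.

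In both cases $\rho\le r+P_i-f_i$. This is immediate in the first case. In the second it follows from property 2, because the epoch has lasted at least $H$.

By property 1, the following epoch contains an execution of $\tau_i$ that starts at or after $\rho+C_r\ge r$. It completes by $\rho+C_r+f_i\le r+T_i$, so it serves the job. ∎

At high utilization, the shortened deadlines cannot be met while the backlog caused by the replays is being cleared. We therefore use two modes.

**Replay scheduler.** A read-only *replay table* gives each task a window $[a_i,f_i]$ with $0\le a_i<f_i<P_i$. The scheduler runs EDF on the following requests.

1. Each epoch starts in *recovery mode*. At local time $a_i$, a replay of $\tau_i$ is submitted with deadline $f_i$.
2. A release of $\tau_i$ at time $r\le a_i$ is ignored, since the replay will serve it.
3. Any other release in recovery mode is submitted with window $[r,r+P_i]$.
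4. *Normal mode* starts at the first time $h\ge\max_if_i$ at which all requests submitted before $h$ are complete.
5. A release at $r\ge h$ is submitted with window $[r,r+P_i-f_i]$.

For example, four tasks with $C_i=1$, $T_i=5$ and $C_r=0$ can use the windows $[0,1]$, $[1,2]$, $[2,3]$ and $[3,4]$. Their relative deadlines in normal mode are then 4, 3, 2 and 1.

## V. RBR-Feasibility Analysis

We first treat utilization up to one half, where a single mode is enough. We then give a test for replay tables and apply it to task sets with few periods.

### A. Utilization up to One Half

**Theorem 1.** *If $U\le1/2$ and $T_r\ge T_{\max}$, the task set is statelessly RBR-feasible.*

*Proof.* Submit a replay of each $\tau_i$ with window $[0,P_i/2]$. For a release at local time $r$, submit a request with window $[r',r'+P_i/2]$, where $r'=\max\{r,P_i/2\}$. Run EDF.

The windows of $\tau_i$ have length $P_i/2$ and do not overlap. An interval of length $t$ therefore has demand at most $2Ut\le t$, and Fact 1 applies. A job released at $r$ completes by $\max\{P_i,r+P_i/2\}\le r+T_i$. Apply Lemma 1 with $f_i=P_i/2$ and $H=P_{\max}=T_{\max}-C_r$. ∎

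### B. A Demand Test for Replay Tables

For $t>0$ and $0\le x<y$, define
$$N_i(t)=\left\lfloor\frac{t+f_i}{P_i}\right\rfloor,\qquad 
R_i(x,y)=\mathbf 1\{[a_i,f_i]\subseteq[x,y]\}+\left\lfloor\frac{(y-\max\{x,a_i\})^+}{P_i}\right\rfloor .$$
In normal mode, an interval of length $t$ contains at most $N_i(t)$ windows of $\tau_i$. In recovery mode, $[x,y]$ contains at most $R_i(x,y)$ of them.

**Theorem 2.** *Let $U<1$ and $T_r\ge2T_{\max}/(1-U)$. The replay scheduler serves every job if, for all $t>0$ and $0\le x<y$,*
$$\sum_iC_iN_i(t)\le t\qquad\text{and}\qquad\sum_iC_iR_i(x,y)\le y-x. \tag{1}$$

*Proof.* Consider an endless epoch. The requests of recovery mode are complete when normal mode starts, so Fact 1 applies to each mode separately. By (1), every request completes within its window.

It remains to bound $h$. Let $F=\max_if_i$, and suppose that $h>F$. Let $s<F$ be the last time before $F$ at which all earlier requests are complete. Time 0 has this property, so $s$ exists.

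For any finite $y\in(s,h]$, the processor spends all of $[s,y)$ on requests submitted in that interval. Task $\tau_i$ submits at most $2+(y-s)/P_i$ of them, including its replay. Hence
$$y-s\le 2UP_{\max}+U(y-s),$$
and so
$$h\le P_{\max}+\frac{2UP_{\max}}{1-U}\le\frac{2P_{\max}}{1-U}=:H .$$

Jobs released before $h$ are served by time $h\le H$. A job released at $r\ge h$ is served by $r+P_i-f_i$. Since $C_r+H\le2T_{\max}/(1-U)$, Lemma 1 applies. ∎

To construct tables, we give each task a *phase* $\varphi_i\in[0,P_i)$. For a closed interval $I$, let $\nu_i(I)$ be the number of points of the progression $\varphi_i+P_i\mathbb Z$ in $I$. Note that $\nu_i(I)\ge\lfloor|I|/P_i\rfloor$. Each task will either have $a_i=\varphi_i$ or receive the *default window* $[0,P_i/2]$.

**Lemma 2.** *Let $t=y-x$.*

*(a) If $t<P_i$, then $R_i(x,y)=\mathbf 1\{[a_i,f_i]\subseteq[x,y]\}$.*

*(b) If $a_i=\varphi_i$, then $R_i(x,y)\le\nu_i([x,y])$.*

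*(c) For the default window, $N_i(t)$ and $R_i(x,y)$ are zero if $t<P_i/2$, and are always at most $1+\lfloor t/P_i\rfloor$.*

*Proof.* Parts (a) and (c) follow directly from the definitions. For (b), if $a_i<x$ then $R_i=\lfloor t/P_i\rfloor$. If $x\le a_i\le y$, then $R_i\le1+\lfloor(y-a_i)/P_i\rfloor=\nu_i([a_i,y])$. If $a_i>y$, then $R_i=0$. ∎

From now on, the *demand* of a group of tasks means its contribution to either sum in (1), with $t=y-x$.

### C. Task Sets with Few Periods

**Theorem 3.** *Let $U<1$ and $T_r\ge2T_{\max}/(1-U)$. The task set is statelessly RBR-feasible in each of the following cases.*

*(i) There are $k$ distinct periods, and $U\le1-k\alpha$.*

*(ii) Every range $(z,2z]$ contains at most $q$ distinct values of $P_i$, and $U\le1-6q\alpha$.*

If the $T_i$ are harmonic, distinct $P_i$ differ by a factor of at least 2, so (ii) applies with $q=1$.

*Proof.* We begin with (ii). Consider the class of tasks with a given value $P_i=P$, and let $u$ be its utilization. Number its tasks $1,\dots,m$ so that $c=C_m$ is the largest execution time.

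Divide $[0,P]$ into consecutive *slots* of lengths $C_1/u,\dots,C_m/u$, and let $\varphi_j$ be the start of slot $j$. The translates of the slots by multiples of $P$ tile the line. Task $j<m$ gets its slot as its replay window, and task $m$ gets the default window.

*Normal mode.* For $j<m$, the number $N_j(t)$ counts the translates of slot $j$ by $-P,-2P,\dots$ whose right ends are at least $-t$. All of these lie in
$$J=[-t-c/u,\ -c/u].$$
The interval $J$ has length $t$ and also contains $\lfloor t/P\rfloor$ translates of slot $m$. Adding up lengths gives
$$\sum_{j<m}C_jN_j(t)+c\lfloor t/P\rfloor\le ut. \tag{2}$$

*Recovery mode.* If $t<P$, only replays count. Their slots do not overlap, so the tasks $j<m$ have demand at most $ut$.

If $t\ge P$, consider the translates that start in $[x,y]$. They lie in $[x,y+c/u]$, and at least $\lfloor t/P\rfloor$ of them belong to slot $m$. By Lemma 2(b),
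$$\sum_{j<m}C_jR_j(x,y)+c\lfloor t/P\rfloor\le ut+c. \tag{3}$$

Now add task $m$ using Lemma 2(c). In either mode, the demand of the class is at most
$$ut+\begin{cases}0,&t<P/2,\\ c,&P/2\le t<P,\\ 2c,&t\ge P.\end{cases}$$
Since $c\le\alpha P$, the total demand of all classes is at most
$$Ut+q\alpha\cdot2t+2q\alpha\,(t+t/2+t/4+\cdots)=(U+6q\alpha)t.$$
Theorem 2 gives (ii).

For (i), add to each class a dummy copy of its largest task and let the dummy be task $m$. Build the slots for the enlarged class, but never submit the dummy. The real tasks then have demand at most $ut$ in both modes. This follows from (2), from the recovery bound for $t<P$, and from (3) with $\lfloor t/P\rfloor\ge1$. The enlarged utilizations sum to at most $U+k\alpha\le1$, so Theorem 2 applies. ∎

## VI. Arbitrary Periods

Theorem 3 can be applied to any task set after rounding each $P_i$ down to a power of $2^{1/q}$. The rounding costs $O(1/q)$ and the theorem costs $O(q\alpha)$, which gives a loss of order $\sqrt\alpha$. To do better, we balance the phases of tasks with different periods against one another.

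### A. Balanced Phases

We seek progressions whose weighted union is almost uniform near time zero, on both sides. The positive side governs recovery mode, and the negative side governs normal mode. The error may grow with the distance from zero. We keep this growth sublinear so that errors from different time scales form a geometric series.

The first lemma adapts the dyadic-block argument for the discrepancy of permutations [6], so that one choice of signs works at all distances.

**Lemma 3.** *Consider $m$ pairs of two-sided arithmetic progressions. The two progressions of pair $p$ are distinct and share a difference in $[1,2)$ and a weight $w_p\in(0,1]$. Let $\nu_p^+(I)$ and $\nu_p^-(I)$ count their points in $I$. There are signs $\chi_p\in\{-1,1\}$ such that, for all $K\ge1$ and all closed intervals $I\subseteq[-K,K]$,*
$$\Big|\sum_p\chi_pw_p\big(\nu_p^+(I)-\nu_p^-(I)\big)\Big|\le\kappa_1K^{3/4}\log(2m),$$
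*where $\kappa_1$ is an absolute constant.*

*Proof.* The points of the two progressions in a pair alternate, so each term has absolute value at most 1. The claim is therefore trivial for $K\ge m^2$. Up to a constant factor, it suffices to treat $K=2^j$ with $0\le j\le\lceil2\log m\rceil$.

Start from the fractional signs $z=0$ and proceed in rounds. In a given round, call pair $p$ *live* if $|z_p|<1$, and let $M$ be the number of live pairs.

For each $j$, list the points of the live progressions in $[-2^j,2^j]$ from left to right, with multiplicity and with ties broken arbitrarily. Each progression contributes at most $3\cdot2^j$ points, so the list has at most $6\cdot2^jM$ entries.

For a run $B$ of consecutive entries, define $v(B)\in\mathbb R^M$ as follows. Its $p$-th coordinate is $w_p$ times the difference between the numbers of plus points and minus points of pair $p$ in $B$. By alternation, each coordinate has absolute value at most 1. At most $|B|$ coordinates are nonzero, so $\|v(B)\|_2\le\sqrt{|B|}$.

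Put $\ell_j=10+\lceil3j/2\rceil$. For each level $s=0,\dots,\ell_j$, cut list $j$ from its start into blocks of $2^{\ell_j-s}$ entries, and discard an incomplete last block. This gives at most $6M\,2^{s-j/2-10}$ blocks. Assign each of them the threshold $5\sqrt s$. Since $e^{-25s/16}\le4^{-s}$, the sum in Fact 2 is at most
$$6M\,2^{-10}\sum_{j\ge0}2^{-j/2}\sum_{s\ge0}2^{-s}<\frac M{16}.$$
Apply Fact 2 to the live coordinates and the block vectors, obtaining $z'$.

A prefix $B$ of list $j$ is a disjoint union of blocks of level 0, whose threshold is zero, and at most one block of each level $s\ge1$. Hence
$$|\langle z'-z,v(B)\rangle|\le\sum_{s\ge1}5\sqrt s\;2^{(\ell_j-s)/2}=O(2^{3j/4}).$$
The points lying in $I$ form a difference of two prefixes. Thus one round changes the sum in the lemma by $O(K^{3/4})$. Each round at least halves $M$, so after at most $\log(2m)$ rounds all coordinates are $\pm1$. ∎

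We now select one phase per task by repeated halving, in the manner of Lovász, Spencer and Vesztergombi [7].

**Lemma 4.** *Consider tasks with $P_i\in[L,2L)$, with $u_i\le\alpha\le1$, and with total utilization $u\le1$. There are phases such that, for all $K\ge1$ and all closed intervals $I\subseteq[-KL,KL]$,*
$$\mu(I):=\sum_iC_i\nu_i(I)\le u|I|+\delta LK^{3/4}, \tag{4}$$
*where $\delta=\kappa_2\alpha\log(2/\alpha)$ and $\kappa_2$ is an absolute constant.*

*Proof.* Rescale so that $L=1$. Then $C_i<2\alpha$ and $\sum_iC_i<2$. Choose an integer $g$ with $2^{-g}\le\min_iC_i$ and $n2^{-g}\le\alpha$.

Split $\tau_i$ into $2^{h_i}$ *tokens* of equal weight $C_i/2^{h_i}\in(2^{-g-1},2^{-g}]$. Each token is a progression with difference $P_i$, and the phases of the tokens are equally spaced in $[0,P_i)$. Together they form one progression with difference $P_i/2^{h_i}$. Their weighted count in any interval $I$ is therefore within $2^{-g}$ of $u_i|I|$. The total initial error is at most $\alpha$.

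Perform steps $d=g,g-1,\dots$ until every task has a single token. At the start of step $d$, each task with several tokens has a power-of-two number of them, of equal weight in $(2^{-d-1},2^{-d}]$. Pair these tokens within each task. The total weight is below 2, so there are at most $2^{d+1}$ pairs.

Apply Lemma 3 with the weights multiplied by $2^d$. In each pair, keep the token indicated by the sign and double its weight. This preserves the invariant. A pair of tokens of weight $w$ changes the weighted count in $I$ by $\chi w(\nu^+(I)-\nu^-(I))$. The step therefore adds an error of at most
$$\kappa_1K^{3/4}\,2^{-d}(d+2).$$

Step $d$ takes place only if some task still has at least two tokens, which implies $2^{-d}<2\alpha$. Summing over these $d$ gives $O(K^{3/4}\alpha\log(2/\alpha))$. The last token of $\tau_i$ has weight $C_i$, and we take its phase as $\varphi_i$. ∎

### B. RBR-Feasibility Analysis

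Bound (4) has an additive error even on very short intervals, where (1) leaves no room for one. We absorb this error by giving the replay windows a suitable common length.

**Theorem 4.** *There is an absolute constant $\kappa$ such that a task set is statelessly RBR-feasible whenever $\alpha\le1$,*
$$U\le1-\kappa\,\alpha\log(2/\alpha)\qquad\text{and}\qquad T_r\ge\frac{2T_{\max}}{1-U}.$$

*Proof.* Let $\delta$ be as in Lemma 4 and take $\kappa=50\kappa_2$, so that $U+50\delta\le1$. Partition the tasks into *bands* $P_i\in[L,2L)$, where $L$ ranges over the integer powers of 2.

Fix a nonempty band with utilization $u$, and choose its phases by Lemma 4. Put
$$w=2\delta L/u .$$
Call a task *regular* if $\varphi_i\le P_i-2w$, and give it the window $[\varphi_i,\varphi_i+w]$. Give every other task the default window.

A default task has its point $\varphi_i-P_i$ in $[-\min\{2w,2L\},0]$. By (4) with $K=2$, the total execution time $X$ of the default tasks satisfies
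$$X\le2uw+2\delta L=6\delta L. \tag{5}$$

For a regular task, $N_i(t)$ counts those of the points $\varphi_i-P_i,\ \varphi_i-2P_i,\dots$ that are at least $-t-w$. All of these points are at most $-2w$. Thus $N_i(t)=0$ for $t<w$, and
$$N_i(t)\le\nu_i([-t-w,-2w])\qquad\text{for }t\ge w. \tag{6}$$

*Short intervals: $t<L/2$.* By Lemma 2(a) and (c), default tasks contribute nothing, and only replays count in recovery mode. If $t<w$, regular tasks contribute nothing either.

Let $t\ge w$. By (6), the demand in normal mode is at most $\mu([-t-w,-2w])$. In recovery mode, a replay counts only if $\varphi_i\in[x,y-w]$, so the demand is at most $\mu([x,y-w]\cap[0,2L])$. Both intervals lie in $[-2L,2L]$ and have length at most $t-w$. By (4), the demand of the band is at most
$$u(t-w)+2\delta L=ut .$$

*Long intervals: $t\ge L/2$.* In recovery mode with $x\ge2L$, no replay counts and the demand is at most $ut$.

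In recovery mode with $x<2L$, let $I=[x,y]$. In normal mode, let $I=[-t-w',-w']$, where $w'=\min\{w,t\}$. In both cases $|I|=t$ and $I\subseteq[-5t,5t]$.

A regular task contributes at most $C_i\nu_i(I)$, by Lemma 2(b) or by (6). A default task contributes at most $C_i(1+\nu_i(I))$, by Lemma 2(c). By (4) with $K=5t/L$ and by (5), the demand of the band is at most
$$\mu(I)+X\le ut+\delta L^{1/4}(5t)^{3/4}+6\delta L .$$

*Summing over bands.* Only bands with $L\le2t$ can exceed their share $ut$. Over the powers of 2 up to $2t$,
$$\sum L\le4t,\qquad\sum L^{1/4}\le\frac{(2t)^{1/4}}{1-2^{-1/4}} .$$
Since $5^{3/4}2^{1/4}/(1-2^{-1/4})<26$, the total demand in either mode is at most $(U+26\delta+24\delta)t\le t$. Theorem 2 completes the proof. ∎

## VII. Evaluation

We evaluate the bounds by comparing them with necessary conditions. The first is the familiar need to reserve time for one re-execution (compare [8]).

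**Theorem 5.** *If all periods are equal and the task set is RBR-feasible, with or without persistent state, then $U\le1-\alpha$.*

*Proof.* Let $T$ be the common period. Release all tasks together at a time $r$ at least $T_r$ after power-up. For small $\eta>0$, restart $\eta$ before the largest job would first be served.

The interval $[r,r+T]$ must then hold the lost work, the restart, and one execution of each task. Hence $C_{\max}-\eta+C_r+\sum_iC_i\le T$. Let $\eta\to0$, subtract $C_r$, and divide by $T-C_r$. ∎

A single task shows that the constant $1/2$ in Theorem 1 is optimal. For equal periods and $T_r\ge2T/(1-U)$, Theorems 3(i) and 5 show that persistent state makes no additional task set feasible. With more frequent restarts, the situation changes.

**Theorem 6.** *Let $C_r=0$, and consider an even number $n$ of identical tasks with period $T$. Let $K=\lceil T_r/T\rceil$.*

*(i) If the task set is statelessly RBR-feasible, then $U\le1-\dfrac1{2K+3}$.*

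*(ii) If $T_r\ge T$ and $U\le1-2\alpha$, the task set is RBR-feasible with persistent state.*

*Proof.* Rescale so that $T=1$, and let all executions take their worst-case time.

(i) Fix a correct stateless scheduler. Let $f_i$ be the local time at which it first completes $\tau_i$ in an epoch without releases, with $f_i=\infty$ if it never does.

Suppose that a job of $\tau_i$ released at local time $r$ is still unserved at a time $\rho>\max\{K,r\}$. A restart is permitted at $\rho$. If nothing more is released, the next execution of $\tau_i$ completes at $\rho+f_i$. Correctness therefore requires $\rho+f_i\le r+1$.

Taking $r=K$ and $\rho$ slightly larger shows that $f_i<1$. It follows that, in every run without a further restart,
$$\text{a job of }\tau_i\text{ released at }r\text{ is served by time }\max\{K,\ r+1-f_i\}. \tag{7}$$

Order the tasks so that $f_1\le\dots\le f_n$, and put $\theta=f_{n/2}$. Call the first half *early* and the second half *late*. Without releases, the early tasks all complete by $\theta$, so $\theta\ge U/2$. If all late tasks are released at time $K$, then by (7) they complete by $K+1-\theta$. Hence
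$$U/2\le\theta\le1-U/2. \tag{8}$$

Now release the late tasks so shortly before a permitted restart that none of their jobs can be served before it. In the new epoch, release the early tasks at $\theta,\theta+1,\dots,\theta+K-1$, and the late tasks at $1,2,\dots,K$. The following executions take place in this epoch and are all distinct.

- Each early task completes one execution by $\theta$, because no release is seen before then.
- Each late task completes one execution by time 1, for its lost job.
- Each task completes $K$ executions for its new jobs.

The last early jobs are due at $K+\theta$. By (7), the last late jobs complete by $K+1-\theta$. By (8), both times are at most $K+1-U/2$. The total work is $(K+1)U$, so
$$(K+1)U\le K+1-U/2,$$
which is the claim.

(ii) Keep a persistent first-in-first-out queue and run it without preemption, repeating the interrupted job after a restart. Suppose that a job misses its deadline. Let $t\ge1$ be the time from the start of its busy period to that deadline.

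During this time the processor runs only jobs released in the first $t-1$ time units. Their total work is at most $Ut$. There are at most $t+1\le2t$ restarts, and each wastes at most $\alpha$. Thus $t<(U+2\alpha)t$, a contradiction. ∎

For $T_r=T$, stateless schedulers are thus limited to 80% utilization on these task sets. With persistent state the achievable utilization tends to 100% as $n$ grows.

Table I collects the results. The entries follow from Theorems 3–6, using $2\lceil x\rceil+3\le7x$ for $x\ge1$.

**Table I.** Spare capacity $1-U$ for stateless recovery, with task utilizations at most $\alpha\le1/2$, $C_r=0$ and $\beta=T_{\max}/T_r\le1$.

| Periods | Sufficient | Necessary in the worst case |
|---|---|---|
| Equal | $\max\{\alpha,\ 2\beta\}$ | $\max\{\alpha,\ \beta/7\}$ |
| Harmonic | $\max\{6\alpha,\ 2\beta\}$ | $\max\{\alpha,\ \beta/7\}$ |
| Arbitrary | $\max\{\kappa\alpha\log(2/\alpha),\ 2\beta\}$ | $\max\{\alpha,\ \beta/7\}$ |

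The constant $\kappa$ given by our proof is large, so Theorem 3 is the more useful one for design. For example, suppose that there are nine distinct periods and no task utilization exceeds 1%. Then any load up to 91% is statelessly RBR-feasible if restarts are at least $23T_{\max}$ apart.

## VIII. Related Work

The closest work is that of Abdi et al. [1], from which we take the restart model, the notion of RBR-feasibility and the harmlessness of redundant executions. They give sufficient tests for periodic tasks under four fixed-priority disciplines, and use persistent timestamps to select the jobs to repeat.

Pandya and Malek [2] prove the 50% bound for rate-monotonic scheduling when every unfinished job is repeated and faults are a longest period apart. Haque, Aydin and Zhu [9] study the same recovery action under fault bursts, with an EDF utilization bound of at most 50%. Both works assume that the scheduler knows which jobs are unfinished. Theorem 1 attains the utilization and fault separation of [2] without that knowledge, using EDF. Theorems 3 and 4 exceed 50% for light tasks when restarts are further apart. We know of no earlier utilization bound for stateless recovery.

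Systems work on rebooting usually preserves or reconstructs state. Crash-only software [10] keeps important state in separate stores. The C³ system [11] rebuilds the state of a rebooted component through its interfaces with the surviving ones.

Shortening deadlines in one mode to prepare for another is the idea behind EDF with virtual deadlines [12]. Ekberg and Yi [13] tune such deadlines task by task against the demand in each mode. Our two-mode scheduler borrows this idea. In their setting, however, the queue and the progress of jobs survive the mode change.

Section VI builds on the partial coloring lemma [5], the $O(\sqrt k\log n)$ discrepancy bound for $k$ permutations [6], and rounding by repeated halving [7]. Permutation discrepancy has been applied before to bin packing [14] and broadcast scheduling [15]. Three permutations can already have logarithmic discrepancy [16]. This suggests that removing the logarithm from Theorem 4 needs a different method, but it does not give a lower bound for our problem.

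## IX. Conclusion

For implicit-deadline tasks with external releases and harmless redundant executions, a rebooted processor does not need to know what it was doing. A read-only table with two numbers per task allows utilization $1-O(\alpha\log(2/\alpha)+T_{\max}/T_r)$.

This bound is optimal up to constants and the logarithmic factor, and that factor disappears for harmonic periods. A loss of order $\alpha$ affects every scheduler, while for equal periods persistent state removes the loss of order $T_{\max}/T_r$. We have not determined whether the logarithm is necessary for arbitrary periods, or what can be achieved with fixed priorities.
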